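# Nearly Optimal Procedures without Forgetting for Piecewise-Stationary Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary multi-armed bandit, the reward distributions of $K$ arms are constant on $M$ unknown segments of a horizon $T$. Existing procedures favor recent observations through a window, a discount or a restart. We ask whether the order of the observations is needed at all. We show that, for every $K\ge2$, a policy that sees only the lifetime pull count and reward total of each arm can achieve the nearly optimal regret $\tilde O(\sqrt{MKT})$. No assumption is made on the size or spacing of the changes. For two arms the policy is deterministic and is given $M$. For three or more arms it is randomized and does not need $M$. This difference is unavoidable: with two arms, every policy that ignores the order of its observations has regret exceeding $\sqrt{MT}$ by a factor $\Omega(T^{1/14}/\log T)$ for some $M$.

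## 1 Introduction

In a multi-armed bandit, an agent repeatedly pulls one of $K$ arms and observes its reward. When the reward distributions are fixed, the usual policies keep only the number of pulls and the total reward of each arm. When the distributions change, these statistics mix stale data with fresh data, and it is generally held that the agent must forget.

The M-UCB algorithm of Cao, Wen, Kveton and Xie [5] forgets by restarting UCB whenever a sliding-window test raises an alarm. Their Yahoo! experiment has a curious feature. The window is $w=800$ and the alarm threshold exceeds $100$. Every change is reported to be smaller than $0.1$, so a change shifts the mean of the test statistic by less than $40$. This suggests that the detector contributed little. Yet M-UCB, which without alarms uses only lifetime counts and totals, outperformed every baseline.

In this paper, we ask how well such a policy can do in the worst case. It cannot tell whether a reward arrived at the last step or at the first, and it is not told its own previous action.

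We show that it can nevertheless be minimax optimal up to logarithmic factors. The agent chooses its pull counts, so it can make them carry information about the past. The difficulty is that pulls made for this purpose cost regret. The table summarizes when counts and totals suffice for regret $\tilde O(\sqrt{MKT})$.

| | $M$ given | $M$ unknown |
|---|---|---|
| $K=2$ | yes (Theorem 1) | no (Theorem 3) |
| $K\ge3$ | yes (Theorem 2) | yes (Theorem 2) |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithms, Section 5 states the results and outlines the proofs, and Section 6 concludes. Full proofs are in the appendices.

## 2 Literature Review

Passive methods discount old rewards or drop them from a window [8]. Active methods restart after detecting a change [4, 5, 10], and their analyses assume that the changes are detectable and well separated. AdSwitch [2] attains $O(\sqrt{MKT\log T})$ without such assumptions and without knowing $M$. Related guarantees appear in [15, 16], and for oblivious adversaries in [17]. For $MK\le T$, concatenating the hard instances of [1] gives the lower bound $\Omega(\sqrt{MKT})$ for all policies.

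All these methods use the order of the observations. The trade-off between remembering and forgetting is emphasized in [3], and [10] argues informally that a forgetting mechanism is necessary. The closest formal results concern particular policies. Mendelson and Tadmor [11] show that explore-then-commit, $\epsilon$-greedy and UCB can suffer linear regret after one change; see also [8]. We know of no earlier order-blind policy with sublinear worst-case regret, even for $M=2$. An observation similar to ours about a silent detector was made for MASTER in [9].

We borrow several ideas. Using actions as external memory goes back at least to [13], and finite-memory bandits were studied in [7]. Random multi-scale exploration comes from [2, 16], and exploring more after each detection comes from [2, 4]. We also use Morris's approximate counter [12], triple redundancy and the principle of a phase-locked loop. The second-moment step in our lower bound is modeled on Córdoba's Kakeya argument [6].

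## 3 Problem Formulation

### 3.1 Piecewise-Stationary Bandit

We use the model of [5]. The rewards $X_{k,t}\in[0,1]$ are independent across arms and steps and have means $\mu_{k,t}$. Their distributions are fixed in advance and are constant on each of at most $M$ consecutive segments of $\{1,\dots,T\}$. At step $t$ the agent pulls $A_t$ and observes $X_{A_t,t}$. It knows $K$ and $T\ge K$.

### 3.2 Regret Minimization

The regret is $\mathbb E\sum_{t\le T}(\max_k\mu_{k,t}-\mu_{A_t,t})$. For a given policy, $\mathcal R_M$ denotes its supremum over instances with at most $M\le T$ segments. The notation $\tilde O$ hides an absolute constant times a fixed power of $\log T$.

Let $\lambda=\lceil10\log T\rceil$. Let $\mathcal E$ be the event that, for every arm $k$ and every interval $I$ of steps,
$$\Big|\sum_{t\in I}\mathbb I\{A_t=k\}(X_{k,t}-\mu_{k,t})\Big|\le\sqrt{\lambda|I|}.$$
Azuma's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-2T^{-2}$.

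### 3.3 Policies without Forgetting

Let $\omega$ be a random seed independent of the rewards. A policy is **order-blind** if $A_t$ is a function of $\omega$ and the multiset of past (arm, reward) pairs. It is a **tally policy** if $A_t$ is a function of $\omega$, the pull counts $n=(n_k)$ and the reward totals $S=(S_k)$. The time is available to both, since $t-1=\sum_kn_k$.

Our upper bounds use tally policies. Our lower bound holds for all order-blind policies.

## 4 Two Tally Algorithms

Both algorithms divide time into *ticks* of $U$ steps, numbered from $0$. Their parameters are defined separately.

### 4.1 The Carrier Algorithm for Two Arms

Set $R=\lceil\frac12\log_2(T/M)\rceil$ and
$$W=2(R+1),\quad G=4(W+1),\quad N=W(G+2),\quad U=8N,$$
$$\Theta=20WN,\quad A=400G\Theta^2,\quad H=4U+24\sqrt{\lambda\Theta U}.$$
These are all $\tilde O(1)$. Put $P=A2^R$, $L_s=P2^s$ and $h_s=H2^s$.

The agent walks on a layered planar graph. Each tick boundary has a layer of nodes ordered from left to right. Each node has an integer *site*, nondecreasing in this order, and one or two edges to the next layer. Edges do not cross.

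A node at site $z$ will be realized as a value of $n_1-n_2$ near $zU$. Thus moving one site to the right means pulling arm 1 for a tick, and staying at a site means pulling both arms about equally often.

The graph is generated by *particles*, independently of the data. For each *rank* $s\in\{0,\dots,R\}$, a left-moving and a right-moving particle start at every odd multiple of $L_s$. Each has one node, its *carrier*, with the left-mover's on the left. The $W$ classes (rank, direction) are ordered by priority: smaller rank first, and right-movers first within a rank.

In a given tick, a particle is *blocked* if a particle of higher priority is within two sites. Otherwise it *acts* by Algorithm 1. Each unaffected node is copied to the next layer by a single edge.

> **Algorithm 1: one action of a particle of rank $s$.** Exactly one case applies. "Ahead" refers to the particle's direction.
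>
> 1. *Move.* It has no test in progress, and no node at its site is ahead of its carrier. The particle and its carrier go to the near end of the next site.
> 2. *Start a test.* It has no test in progress, and $v$ is the next node ahead at its site. The carrier and $v$ merge into a node labeled $0$. New nodes labeled $-G$ and $G$ are placed immediately to the left and right of it. We say that the test *passes* $v$.
> 3. *Update.* Its test has had fewer than $4^s$ updates. Nodes $\pm G$ are copied, and every other node $e$ of the test gets edges to $e\pm1$. The agent takes the edge to $e+1$ exactly when $((S_1-S_2)/h_s-e)\bmod4\in[0,2)$.
> 4. *End the test.* Its test has had $4^s$ updates. The foremost node, $G$ or $-G$, becomes the carrier. The others merge into $v$, which resumes its former role.

A *run* consists of $L_R$ ticks of this graph. Before each run, the agent spends $PU$ steps steering $n_1-n_2$ to the nearest odd multiple of $PU$, alternating arms once there. That value represents the carrier of a right-mover of rank $0$. Runs are repeated until time $T$.

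Informally, a passing particle takes the agent along if the test favors its direction, and otherwise leaves the agent where it was. Short tests can interrupt long ones without erasing their progress.

### 4.2 The Register Algorithm for Three or More Arms

Set $R_0=\lceil\frac12\log_2(T/K)\rceil$ and
$$J=\lfloor\log_2(R_0+1)\rfloor+1,\quad\kappa=20(J+1),\quad Z=10\lambda\kappa(R_0+1),$$
$$Q=10(R_0+1)(J+1)33^J,\quad U=40Q\lambda Z.$$
These are all $\tilde O(1)$. Put $h_r=U2^r$. The algorithm has a *leader* $a$, initially arm 1, and a *level* $R$, initially $R_0$.

**Probes.** A *probe* of rank $r$ consists of an arm, its *challenger*, and a block of $Z4^r$ ticks starting at a multiple of $Z4^r$. It is divided into $Z$ *duels* of $4^r$ ticks each. A duel has *checks* at tick offsets $0,2^r,2\cdot2^r,\dots,4^r$. When we say that a duel or probe lies in an interval, we include its final check tick.

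**Schedules.** The seed contains one schedule for each level $R\le R_0$. Rank $r\in\{0,\dots,R\}$ belongs to *channel* $\lfloor\log_2(R-r+1)\rfloor$, so there are at most $J$ channels.

In a channel with extreme ranks $r_-\le r_+$, cut time into cells of $Z4^{r_+}$ ticks. Independently for each channel and cell, schedule at most one probe, giving each possible probe of rank $r$ probability $2^{r-R-1}/K$. This is possible because
$$\sum_{r=r_-}^{r_+}4^{r_+-r}2^{r-R-1}\le2^{2r_+-r_--R}\le1.$$

**Anchors.** An open duel of rank $r$ with challenger $k$ has an *anchor* $g\in\mathbb Z_{32}$. Its *score* $\zeta$ is the representative in $[-16,16)$ of $(S_k-S_a)/h_r-g$ modulo $32$.

> **Algorithm 2.** Between checks, cycle through the distinct arms among the leader and the challengers of open duels, pulling each $Q$ times in turn. In every check tick of the current level's schedule, do the following once.
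>
> 1. Give each open duel any permitted verdict: *win* if $\zeta\ge5$, *lose* if $\zeta\le-5$, *continue* if $|\zeta|\le6$.
> 2. If some duel wins, make the challenger of one such duel the leader and close all duels. We call this a *win*. If $R>0$, lower $R$ by one with probability $4^{R-R_0}$, using a fresh coin from the seed.
> 3. Otherwise, close the duels that lost or reached their final check. Open the duels that start in this tick, each with any anchor giving $|\zeta|\le1$.

Besides the leader's name, Algorithm 2 needs only $O(\log\log T)$ bits of state. Lemma 4 stores this state in the pull counts modulo $Q$. The overlap between the verdicts is needed because storing a verdict disturbs the totals on which it is based.

## 5 Near Optimality without Forgetting

**Theorem 1.** For $K=2$ and any given $M$, the Carrier algorithm is a deterministic tally policy with $\mathcal R_M=\tilde O(\sqrt{MT})$.

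**Theorem 2.** For $K\ge3$, the Register algorithm is a tally policy with $\mathcal R_M=\tilde O(\sqrt{MKT})$ simultaneously for all $M$.

**Theorem 3.** There is an absolute constant $c>0$ such that, for $K=2$, all sufficiently large $T$ and $3\le M\le T^{1/3}$, every order-blind policy satisfies
$$\mathcal R_M\ge\frac c{\log T}\min\Big\{\frac TM,\ \frac{MT}{\mathcal R_2}\Big\}.$$

Taking $M=\lceil T^{2/7}\rceil$ gives the following.

**Corollary 1.** If a two-armed order-blind policy has $\mathcal R_M\le\alpha\sqrt{MT}$ for all $M$, then $\alpha=\Omega(T^{1/14}/\log T)$.

Unrestricted policies achieve $\alpha=O(\sqrt{\log T})$ [2].

**Remark 1 (The role of bandit feedback).** Suppose that the agent observes both arms and acts on the multiset of reward vectors. Then one change forces linear regret. Let the vector be $(1,0)$ for $\nu$ steps and $(0,1)$ afterwards. After $t>\nu$ steps, the mirrored instance with its change after $t-\nu$ steps gives the same multiset and has the opposite best arm. Summing over $1\le\nu<t<T$ gives $\Omega(T^2)$ expected errors spread over at most $2T$ instances.

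### 5.1 Proof Outline

For Theorem 1, we first show that particles delay each other very little. A *long pause* in a test of rank $s$ is a maximal sequence of more than $4^s/(8G)$ consecutive ticks in which its particle is blocked. Let $\delta=1/(24W)$.

**Lemma 1 (Delays).** During a run, a particle of rank $s$ fails to move in at most $\delta L_s$ ticks, and no site holds more than $N$ nodes. A test of rank $s$ lasts at most $8\Theta4^s$ ticks and has at most $W$ long pauses.

**Lemma 2 (Realization).** A deterministic tally policy follows the graph. A node at site $z$ corresponds to a value of $n_1-n_2$ within $2N$ of $zU$. Each update reads $S_1-S_2$ at one moment in its tick.

Next we show that a particle whose rank matches the gap never leaves the agent behind. Put $\varepsilon_s=4GH/(U2^s)$.

**Lemma 3 (Tests).** Assume $\mathcal E$. Consider a test of rank at most $s$ that passes $v$ and lies in a segment with $\mu_1-\mu_2\in[\varepsilon_s,2\varepsilon_s)$.

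(a) An agent at or to the right of $v$ before the test is so after it.

(b) If the particle is a right-mover of rank $s$, an agent at or to the right of its carrier before the test is so after it.

The mirrored statements hold when arm 2 is better.

Such particles are $O(L_s)$ sites apart and lose $O(L_s)$ ticks per run. Hence the intersection of a run with a segment costs $O(\varepsilon_sUL_s)=\tilde O(2^R)$, whatever the gap. The details are in Appendix A.

Theorem 2 rests on three lemmas, proved in Appendix B.

**Lemma 4 (Registers).** A tally policy implements Algorithm 2. Each check is completed within its tick and reads the totals at a single moment. A check without a win uses fewer than $3Q$ steps.

**Lemma 5 (Duels).** With probability $1-O(T^{-2})$, the following holds for every opened duel that lies in one segment. Let $r$ be its rank and $k$ its challenger.

(a) If the duel wins, then $\mu_k-\mu_a\ge2^{-r}$.

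(b) If $\mu_k-\mu_a\ge\kappa2^{-r}$, then some win occurs by its final check.

**Lemma 6 (Wins).** With probability $1-O(T^{-2})$, there are at most $Z(M+R_0)$ wins.

For Theorem 3, a policy that handles one change well must have many states in which it abandons arm 2 for a long time. An instance with more changes can lead it into those states while arm 2 is best. Appendix C shows that each attempt succeeds with probability $\Omega(1/\log T)$.

## 6 Conclusion

Lifetime counts and totals suffice for nearly minimax regret in piecewise-stationary bandits. The exception is two arms with an unknown number of changes, where ignoring the order costs a polynomial factor.

These results concern what is possible. The logarithmic factors are large, and we do not propose the algorithms for practical use. We have not determined the best exponent in Corollary 1.

# Appendices

## A Detailed Proof of Theorem 1

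### A.1 Proof of Lemma 1

Call the number of ticks in which a particle has not moved its *lag*. Assume that up to some tick every particle of rank $s$ has lag at most $\delta L_s$. We show that these lags are in fact at most $\delta L_s/2$. Since $\delta P\ge4W+1$, induction on time then gives the lag bound.

Under the assumption, particles of one class stay at least $L_s$ apart. So a site holds at most $W$ particles and at most $W(G+2)=N$ nodes.

While a particle is at a site, particles of lower priority neither act there nor arrive. A visitor of higher priority restores the list of nodes before leaving. Hence a particle of rank $s$ acts in at most $N(4^s+2)+1$ ticks at one site, and therefore in at most
$$\Theta4^s\ \text{ ticks within any }4W+1\text{ consecutive sites.}\tag{1}$$

If a particle $p$ is blocked, follow a chain of blockers of increasing priority. It ends at an acting particle within $2W$ sites, to which we *charge* the tick. We now bound the lag of a particle $p$ of rank $s$ in three parts.

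*Charges to the opposite direction.* At most $3L_R/L_r$ opposite particles of rank $r$ come within $2W$ sites of $p$ in a run. Each occupies at most $4W+1$ consecutive sites while it is that close. By (1), these charges total at most
$$\sum_{r\le s}3\Theta2^{R+r}\le6\Theta L_s/A.$$

*Charges to the same direction.* A particle $q$ of rank $r<s$ starts at a distance from $p$ that is an odd multiple of $L_r$. It comes within $2W$ sites only if this distance is at most $2\delta L_s$. So there are at most $4\delta L_s/L_r$ such particles.

At most $\delta L_r$ ticks are charged to $q$ while it does not move. In each other charged tick, its signed lead over $p$ lies in $[-2W,2W]$ and increases by one. This lead decreases at most $\delta L_r$ times. So $q$ receives at most $4W+1+2\delta L_r\le3\delta L_r$ charges. Summing over the at most $W/2$ ranks gives $6W\delta^2L_s=\delta L_s/4$.

*Its own tests.* The particle $p$ runs tests only at sites that it shares with a particle of lower priority. It shares at most one site with each such particle, because that particle afterwards either moves away or is blocked from catching up. It meets at most $6L_R/L_s$ opposite particles of lower priority, and at most one of each rank in its own direction. By (1), its tests take at most
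$$(6L_R/L_s+W)\Theta4^s\le4W\Theta L_s/A$$
acting ticks.

The three parts sum to at most $\delta L_s/4+7W\Theta L_s/A\le\delta L_s/2$, as required.

Now fix a test of rank $s$. By the lag bound, at most $1+n/L_r$ particles of a given class of rank $r$ come within $2W$ sites of the test during any $n$ consecutive ticks. Among $n$ consecutive ticks of the test, the number charged to ranks at most $r$ is therefore at most
$$\sum_{i\le r}2(1+n/L_i)\Theta4^i\le3\Theta4^r+n/2.\tag{2}$$
Taking $r=s$, the duration $n$ of the test satisfies $n\le4^s+2+3\Theta4^s+n/2$. Hence $n\le8\Theta4^s$.

For a long pause of length $n$, let $r$ be the largest rank of a particle that directly blocks the test during that pause. Every tick of the pause is charged to a rank at most $r$, so (2) gives $4^s/(8G)<n\le6\Theta4^r$. Consequently $L_r\ge A4^r>8\Theta4^s$.

Each class with this property sends at most one blocker during the test. A blocker is within two sites for a single interval of time, so it takes part in only one pause. There are therefore at most $W$ long pauses. ∎

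### A.2 Proof of Lemma 2

Particles acting in the same tick are at least three sites apart, so their actions involve disjoint sites. It follows from Algorithm 1 that edges do not cross.

A particle that has just arrived at a site has priority over all others there. Hence, in each layer, at most one node of a site is an endpoint of a moving edge. Place the nodes of site $z$ in order at consecutive even integers within $2N$ of $zU$, putting that node, if it exists, at $zU$. Every edge now joins even positions $a,b$ with $|a-b|\le U$.

Route this edge so that after $i$ steps of the tick,
$$n_1-n_2=\operatorname{median}\{a-i,\ b+(i\bmod2),\ a+i\}.$$
This is a path with steps $\pm1$ from $a$ to $b$, and its next step is determined by the current point and $b$.

If two edges share no endpoint, we may order them so that $a+2\le a'$ and $b+2\le b'$. Their paths are then disjoint. So the edges through any lattice point either all have the same target, or are the two edges leaving one node. In the first case they prescribe the same arm. In the second they agree until they separate for good, and at that point the policy applies the update rule.

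The arm is thus a function of $n_1$, $n_2$ and $S_1-S_2$. The same is true during the steering phases. ∎

### A.3 Proof of Lemma 3

We use induction on the particle's priority, starting from the highest. Let $r\le s$ be its rank, and put $\varepsilon=\mu_1-\mu_2$ and $\varphi=(S_1-S_2)/h_r$.

At the acting ticks of the test, let $e$ be the label of the agent's node. Set $e=G$ if the agent is at or to the right of node $G$. In both parts of the lemma, $e\ge0$ initially.

During a pause, each node of the test is either copied or passed by tests of higher priority. By planarity and part (a) for those tests, $e$ does not decrease across a pause. In particular, once $e=G$ it stays so, and both conclusions follow.

Consider the updates made while $|e|<G$. Suppose two readings are $j$ steps apart. Then $j\le8\Theta4^rU$, and the two values of $n_1-n_2$ differ by at most $U$. On $\mathcal E$, the increment of $\varphi$ therefore satisfies
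$$\Big|\Delta\varphi-\frac{\varepsilon j}{2h_r}\Big|\le\frac{U+2\sqrt{\lambda j}}{h_r}\le\frac14.\tag{3}$$

The long pauses divide the updates into at most $W+1$ stretches. Consecutive readings in a stretch have $j\le(4^r/(8G)+2)U$. Since $\varepsilon\le\min\{1,2\varepsilon_r\}$ and $h_r\ge4U$, inequality (3) gives $\Delta\varphi\le\frac12+\frac14+\frac14=1$.

At the first reading of a stretch, choose the integer $k$ with $e-\varphi\in(4k-2,4k+2]$. An update that starts with $e-\varphi>4k-2$ ends with $e-\varphi>4k-1$. Indeed, the rule increases $e$ when $e-\varphi\in(4k-2,4k]$, and it never decreases $e$ by more than one. Since $\Delta\varphi\le1$, this applies to every update of the stretch.

Thus, over the first $i$ updates of a stretch, $e$ gains at least the increment of $\varphi$ minus $3$. These readings span at least $(i-2)U$ steps, so by (3) the gain exceeds $\varepsilon Ui/(2h_r)-4$. Summing over stretches, after $i$ updates in total we have
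$$e>\frac{\varepsilon Ui}{2h_r}-G.$$

The agent therefore never reaches $-G$, which proves (a). For $r=s$ and $i=4^s$ the right side is at least $G$, so the agent must reach $G$, which proves (b). The mirrored proof differs only in the endpoints of the half-open intervals. ∎

### A.4 Proof of Theorem 1

Assume $\mathcal E$, whose complement contributes $O(1)$ regret. Consider the intersection of a run with a segment, and suppose that arm 1 is better by $\varepsilon$.

If $\varepsilon<\varepsilon_R$, the regret there is at most $\varepsilon_RUL_R=4GHP$.

Otherwise, since $\varepsilon_0>1$, there is a rank $s$ with $\varepsilon\in[\varepsilon_s,2\varepsilon_s)$. Let the intersection contain $n$ whole ticks. At their start, choose a right-mover of rank $s$ that is between $L_s$ and $4L_s$ sites to the left of the agent. Lemma 1 guarantees that one exists.

If $n>\delta L_s$, this particle first moves after at most $\delta L_s$ ticks, while the agent is still to its right. By planarity and Lemma 3, the agent is at or to the right of its carrier at each of its later moves in the intersection. The particle moves at least $n-\delta L_s$ times, and at most $\delta L_s$ ticks follow its last move. So the agent advances at least $n-5L_s$ sites. This bound is trivial if $n\le\delta L_s$.

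Including the two partial ticks, arm 2 is pulled at most $3UL_s$ times. The regret is at most $6\varepsilon_sUL_s=24GHP$.

There are at most $M+T/(UL_R)$ intersections, and steering costs at most $PU$ per run. Hence
$$\mathcal R_M=\tilde O(M2^R+T2^{-R})=\tilde O(\sqrt{MT}).\qquad∎$$

## B Detailed Proof of Theorem 2

### B.1 Proof of Lemma 4

Let $d=\lceil\log_5K\rceil$, so that $3d\le K$. Group the first $3d$ arms into $d$ ordered triples, called *registers*. A count vector is *at rest* if the counts in each register agree modulo $Q$ and all other counts are divisible by $Q$. The common residue of a register is its *content*.

We first implement any program that, at rest, chooses one of the following instructions as a function of $(\omega,n)$.

- **Pull$(k)$** pulls arm $k$ exactly $Q$ times.
- **Write$(i,F)$** replaces the content $\sigma$ of register $i$ by an element of $F(S')\subseteq\mathbb Z_Q\setminus\{\sigma\}$, where $S'$ is the vector of totals at some moment during the instruction. We require that some value lie in $F(S')$ for every $S'$ within sup-distance $Q$ of the initial totals.

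Call an arm *deviant* if its residue differs from the common residue of its two partners, or from $0$ if it is in no register. The policy has three rules.

1. At rest, pull arm $k$ for Pull$(k)$, or the first arm of register $i$ for Write$(i,F)$.
2. If one arm is deviant, pull it, with one exception. If it is the first arm of register $i$, round its count down to recover the last rest vector and its instruction. If that instruction is Write$(i,F)$ and the arm's residue lies in $F(S)$, pull the second arm of the register instead.
3. If a register has three distinct residues, pull its second arm.

A Pull returns to rest after $Q$ steps. In a Write, the requirement on $F$ ensures that the first arm reaches an accepted residue $v$ before completing a cycle. The residues then follow
$$(\sigma,\sigma,\sigma)\to(v,\sigma,\sigma)\to(v,v,\sigma)\to(v,v,v),$$
in fewer than $3Q$ steps in all.

We now express Algorithm 2 as such a program. Each register stores one base-5 digit of the leader. Register 1 also stores:

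- the level;
- an anchor or the symbol "closed" for each channel;
- a flag that is empty or names a winning channel;
- the parity of the number of check ticks of this level's schedule that have been dealt with.

There are $Q$ possible contents, and we encode the initial state by $0$. Challengers and ranks are read from the seed and the time. The parity shows whether a check is due. Between checks, the next arm in the cycle is selected by $\sum_k\lfloor n_k/Q\rfloor$, which increases by one with each Pull.

A check is a Write to register 1 that flips the parity and records the verdicts and anchors. Consecutive readings of a duel are at most $2h_r$ steps apart. So $|\zeta|\le8$ while the duel is open, and the score never wraps around. A perturbation of the totals by $Q$ changes a score by at most $2Q/U<1/4$. The verdicts given by thresholds $\pm5.5$ and the nearest-integer anchors therefore meet the requirement on $F$.

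After a win, the flag directs at most $d$ further Writes. They correct the other digits and finally update register 1. Everything ends within $Q+3Q(d+1)\le U$ steps of the start of the tick. ∎

### B.2 Proof of Lemma 5

We use the Chernoff bound in the following form. A sum $X$ of independent variables in $[0,b]$ satisfies
$$\mathbb P(X>2\mathbb EX+\lambda b)\le e^{-\lambda}.\tag{4}$$

Fix a level $R$, a rank $r$ and an interval of $n$ ticks. A probe of rank $i$ has at most $2Z2^i$ check ticks, and at most $n/(Z4^i)+3$ blocks of rank $i$ meet the interval. So the probes of rank $i$ that meet the interval have at most $n2^{-R}+3Z2^i$ check ticks in expectation.

Apply (4) to the independent cells and take a union bound. With probability $1-O(T^{-2})$, for all such choices, the probes of rank at most $r$ that meet the interval have in total at most
$$2(R+1)n2^{-R}+4\lambda Z2^r\tag{5}$$
check ticks. Assume this event and $\mathcal E$.

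A duel of rank $r$ then contains at most $5\lambda Z2^r$ check ticks, since checks of higher rank coincide with its own. Between checks, the numbers of pulls of the challenger and the leader differ by at most $Q$ on every subinterval. Including the Writes, they differ by at most
$$4Q\cdot5\lambda Z2^r=h_r/2$$
on every subinterval of the open duel. The combined noise of the two arms is at most $2\sqrt{2\lambda U4^r}\le h_r/2$.

Let $N_k$ count the challenger's pulls since the opening reading. For a duel within one segment, these bounds and the choice of anchor give
$$\big|\zeta-(\mu_k-\mu_a)N_k/h_r\big|\le2.$$
A winning duel has $\zeta\ge5$ and $N_k\le2U4^r$, which proves (a).

Under the hypothesis of (b) we have $\zeta\ge-2$, so the duel cannot lose. We also have $2^r\ge\kappa$. If the duel reaches its final check, then
$$N_k\ge\frac{(4^r-1)U}{J+1}-\frac{h_r}2\ge\frac{4^rU}{2(J+1)}.$$
Thus $\zeta\ge8$, and the only permitted verdict is a win. ∎

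### B.3 Proof of Lemma 6

Fix a level, a rank and a starting tick, and list the scheduled probes of that rank from that tick onward. Given their times, their challengers are independent and uniform. Call a probe a *record* if its challenger's mean, taken at the starting tick, exceeds those of all earlier probes in the list.

With random tie-breaking, record indicators are independent and have means $1,\frac12,\frac13,\dots$ [14]. By (4) and a union bound, with probability $1-O(T^{-2})$ every such list has at most $2\lambda$ records. Assume this and the event of Lemma 5.

Consider a maximal interval of ticks that lie in one segment and begin at the same level. Discard the ticks up to and including its first win. That win closes all duels, so by Lemma 5(a) every later win of rank $r$ in the interval raises the leader's mean by at least $2^{-r}$. In particular, each probe wins at most once.

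Suppose that $Z/2$ further wins occur, and count those of rank $r$ among the first $Z/2$. At most one comes from a probe already in progress, and at most $2\lambda$ come from records.

Take a record probe, with challenger mean $\mu$, that is completed before the last of these wins. Each win touches at most two of its $Z$ duels, so one of its duels sees no win. By Lemma 5(b), the leader's mean exceeds $\mu-\kappa2^{-r}$ from then on. Until the next record, all challengers of rank $r$ have mean at most $\mu$, so they produce at most $\kappa$ wins.

Summing over ranks gives at most $(R_0+1)(1+2\lambda(1+\kappa))<Z/2$ wins, a contradiction. Each such interval therefore has at most $Z/2$ wins. There are at most $M+R_0$ intervals, and fewer than $M$ ticks straddle a change-point. ∎

### B.4 Proof of Theorem 2

Fix a level, an arm $a$ and an interval $I$ of ticks. Call a possible probe of rank $r$ *decisive* if it lies in $I$ and in one segment, and its challenger's mean exceeds that of $a$ by at least $\kappa2^{-r}$. The *mass* is the sum of the scheduling probabilities of the decisive probes.

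By independence of the cells, no decisive probe is scheduled with probability at most $e^{-\text{mass}}$. So with probability $1-O(T^{-2})$, one is scheduled for every choice of level, arm and interval with mass at least $\lambda$. Assume this and the events of B.2 and B.3. The exceptional event contributes $O(1)$ regret.

Let $N_{\rm win}$ be the number of wins, $R_*$ the final level and $a_t$ the leader at step $t$. Ticks with a win cost at most $UN_{\rm win}$ in total. We split the remaining regret into two parts.

**Regret of the pulls against the leader.** Assign each pull of a current challenger $k$ to the open duel of largest rank with that challenger. Duels are aligned, so the pulls assigned to a duel are the pulls of $k$ in a subinterval $I$ of it. Because $|\zeta|\le8$ and the noise is at most $h_r/2$,
$$\sum_{t\in I:A_t=a}\mu_{a,t}-\sum_{t\in I:A_t=k}\mu_{k,t}\le16.5\,h_r.$$
If $I$ contains $m_I$ change-points, the balance of pulls established in B.2 gives
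$$\sum_{t\in I:A_t=k}\mu_{a,t}-\sum_{t\in I:A_t=a}\mu_{a,t}\le h_r/2+Qm_I.$$
So the assigned pulls cost at most $17U2^r+Qm_I$ against the leader.

All other pulls of non-leaders belong to Writes, which cost at most $U$ per check. Each change-point lies in at most $J$ open duels. Applying (5) with $r=R$ to the whole horizon, for each level $R\ge R_*$, this part of the regret is
$$\tilde O(T2^{-R_*}+2^{R_0}+M).$$

**Regret of the leader against the best arm.** A *reign* is a maximal interval of ticks without a win. Its leader and level $R$ are constant. By Lemma 5(b), no decisive probe is scheduled in it, so its mass is less than $\lambda$.

Ticks that straddle a change-point cost at most $UM$ in total. Cut the rest of each reign at the change-points. Consider a piece of $n$ ticks on which the leader has gap $\varepsilon$.

Pieces with $\varepsilon<\kappa2^{-R}$ cost $\tilde O(T2^{-R_*})$ in total. For any other piece, choose $r\le R$ with $\kappa2^{-r}\le\varepsilon<2\kappa2^{-r}$.

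- If $n<6Z4^r$, its cost is $U\varepsilon n\le2\kappa U\sqrt{6Zn}$. By Cauchy–Schwarz, these pieces cost $\tilde O(\sqrt{(M+N_{\rm win})T})$ in total.
- Otherwise it contains at least $n/(2Z4^r)$ blocks of rank $r$. Probes of the best arm in these blocks contribute at least $\varepsilon n2^{-R}/(8\kappa ZK)$ to the mass. These pieces therefore cost at most $8\lambda\kappa ZUK2^R$ per reign.

Reigns at level $0$, if there are any, cost at most $T=T2^{-R_*}$ together. Every reign but the last ends with a win at its level. The total regret is therefore
$$\tilde O\Big(T2^{-R_*}+K2^{R_0}+\sqrt{(M+N_{\rm win})T}+K\sum_{\text{wins at levels }R>0}2^R\Big).\tag{6}$$

Put $V=2^{R_0-R_*}$. A win at level $R>0$ increases $4^{R_0-R}$ by $3$ in conditional expectation, and increases $2^{R_0-R}$ by $2^{R-R_0}$ in conditional expectation. With Lemma 6, this gives
$$\mathbb EV^2\le1+3\,\mathbb EN_{\rm win}=\tilde O(M),\qquad\mathbb E\sum_{\text{wins at levels }R>0}2^R\le2^{R_0}\,\mathbb EV.$$
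Taking expectations in (6) and using $\sqrt{T/K}\le2^{R_0}\le2\sqrt{T/K}$ yields $\mathcal R_M=\tilde O(\sqrt{MKT})$. ∎

## C Detailed Proof of Theorem 3

### C.1 The Instances

Arm 1 always pays $1/4$. Arm 2 is Bernoulli, with mean $0$ in *quiet* steps and mean in $[1/2,1]$ in *active* steps. The multiset of observations is then determined by $(x,n,s)$, where $x$ and $n$ are the pull counts of the two arms and $s$ is the total of arm 2. A *mistake* is a pull of the worse arm, and it costs at least $1/4$.

Put $m=\lfloor M/3\rfloor$ and $\ell=\lfloor T/(240m)\rfloor$. For large $T$ we have $\ell\ge10\sqrt T$. We may assume $\mathcal R_M\le\ell/200$, since otherwise the theorem holds. Then the expected number of mistakes is at most $\ell/50$ on each of these instances with at most $M$ segments.

Let $B=8\mathcal R_2$. The first step alone gives $B\ge1$, and our assumption gives $B\le\ell/25$. Put
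$$b=\min\{\ell,\lfloor T/(400B)\rfloor\}\ge1.$$
For a fixed seed, call $(n,s)$ **$x$-blocking** if the policy pulls arm 1 in every state $(x',n,s)$ with $x\le x'<x+b$.

Our random instance begins with $Y$ quiet steps, where $Y$ is uniform on $\{1,\dots,\lfloor T/2\rfloor\}$. It continues with $m$ independent rounds, each consisting of

1. $Y_1$ quiet steps,
2. $Y_2$ active steps with mean $p$,
3. $103\ell$ active steps with mean $q$.

Here $Y_1,Y_2$ are uniform on $\{1,\dots,8\ell\}$ and $p,q$ are uniform on $[1/2,1]$, all independently. The last phase is extended to time $T$. There are at most $3m\le M$ segments.

Fix a round. Let $\bar x$ and $\bar n$ be the numbers of earlier quiet and active steps, and let $\bar s\in[\bar n/2,\bar n]$ be the sum of the earlier means of arm 2. Let $\mathcal F$ be generated by the seed and all parameters and rewards before the round.

Let $\mathcal G\in\mathcal F$ be the event that at most $\ell$ mistakes have been made and that the sum of all earlier $X_{2,t}$ is within $\ell$ of $\bar s$. Markov's and Chebyshev's inequalities give $\mathbb P(\mathcal G)\ge0.97$. On $\mathcal G$, the two counts at the start of the round are within $\ell$ of $\bar x$ and $\bar n$, and the total $s_0$ of arm 2 lies in $\bar s+[-2\ell,\ell]$.

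Let $x-\bar x$ be an independent uniform element of $\{\ell+1,\dots,2\ell\}$. Define $\Gamma$ as the set of integers $s\in\bar s+[70\ell,74\ell]$ for which $(n,s)$ is $x$-blocking for some $n\in\bar n+[100\ell,102\ell]$.

We will use the identity $\int_0^1\binom kjq^j(1-q)^{k-j}\,dq=1/(k+1)$. When $j\ge k/2$, at least half of this integral comes from $[1/2,1]$. So for $q$ uniform on $[1/2,1]$,
$$\frac{\mathbb I\{k/2\le j\le k\}}{k+1}\le\mathbb P(\mathrm{Bin}(k,q)=j)\le\frac2{k+1}.\tag{7}$$

### C.2 Blocking States Are Plentiful

**Lemma 7.** $\mathbb E[|\Gamma|\,\mathbb I_{\mathcal G}]\ge\ell/2$.

*Proof.* Put $\hat n=\bar n+100\ell$. Draw $n'$ uniformly from $\{\hat n+1,\dots,\hat n+\ell\}$, and draw $\rho$ uniformly from
$$\big[(\bar s+71\ell)/\hat n,\ (\bar s+72\ell)/\hat n\big]\subseteq[1/2,1].$$
Make an auxiliary run of the policy with the same seed and fresh rewards indexed by pull number. In this run, arm 2 has mean $\rho$ until its $n'$-th pull, at time $\nu$, and mean $0$ afterwards. Let $s\sim\mathrm{Bin}(n',\rho)$ be the sum of its first $n'$ rewards. We exclude four events.

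First, $s\notin\bar s+[70\ell,74\ell]$ has probability at most $1/400$, by Chebyshev's inequality.

Second, the run in which the mean stays $\rho$ throughout makes more than $\ell$ mistakes with probability at most $1/50$. Outside this event, $\hat n<\nu\le\hat n+2\ell$, and arm 1 has at most $\ell$ pulls by time $\nu$.

Third, fix the seed, $\rho$ and the rewards. The map $n'\mapsto\nu$ is injective, and the auxiliary run coincides with the run on the two-segment instance with parameters $(\rho,\nu)$. For each fixed $\nu$, that instance causes at most $B/2$ mistakes in expectation. Summing over the $2\ell$ possible values of $\nu$ gives
$$\mathbb E\big[\text{mistakes}\cdot\mathbb I\{\nu\le\hat n+2\ell\}\big]\le\frac1\ell\cdot2\ell\cdot\frac B2=B.$$
So, outside a further event of probability $1/20$, the auxiliary run makes at most $20B\le\ell$ mistakes.

After time $\nu$, the total of arm 2 then stays equal to $s$, and its count stays in $\bar n+[100\ell,102\ell]$. The count of arm 1 passes through every value from $\ell$ to $T-\bar n-102\ell\ge x+b$. Arm 2 is pulled at no more than $20B$ of these values. Hence $s\in\Gamma$ unless $x$ lies in a set of at most $20Bb\le T/20$ integers determined by the auxiliary run.

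Fourth, $x$ is the sum of $Y$ and terms that, jointly with the auxiliary run, are independent of $Y$. So $x$ lies in that set with probability at most $1/8$.

Altogether $\mathbb P(s\in\Gamma,\ \mathcal G)\ge1/2$. Given $\mathcal F$ and $x$, the set $\Gamma$ is fixed. Given also $n'$, every value of $s$ has probability at most $(\hat n/\ell)/(n'+1)\le1/\ell$. The lemma follows. ∎

### C.3 A Round Is Likely to Hit One

**Lemma 8.** For an absolute constant $c'>0$, on $\mathcal G$,
$$\mathbb P(\text{at least }b\text{ mistakes in the round}\mid\mathcal F)\ge\frac{c'\,\mathbb E[|\Gamma|\mid\mathcal F]}{\ell\log T}.$$

*Proof.* Given $\mathcal F$, the policy's behavior in the quiet phase is deterministic. If it would make $b$ mistakes within $4\ell$ quiet steps, the probability is at least $1/2$. This suffices because $|\Gamma|\le5\ell$.

Otherwise, each of the $\ell$ possible values of $x$ is the count of arm 1 at the end of the quiet phase for some $Y_1\le4\ell$. These values of $Y_1$ are distinct, and each has probability $1/(8\ell)$. It therefore suffices to fix $x$ and its $Y_1$, and to prove a bound $\Omega(|\Gamma|/(\ell\log T))$. The state is now $(x,n_0,s_0)$ with $n_0\in\bar n+[-\ell,2\ell]$.

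Index the rewards of arm 2 in each active phase by pull number. For $u\in\{\ell+1,\dots,2\ell\}$, let $\sigma_n^u$ be $s_0$ plus the first $u$ rewards of mean $p$ plus the first $n-n_0-u$ rewards of mean $q$. Let $\mathcal H_u$ be the event that $(n,\sigma_n^u)$ is $x$-blocking for some $n\in\bar n+[100\ell,102\ell]$. We claim that
$$\mathbb P(\text{at least }b\text{ mistakes})\ge\frac1{8\ell}\sum_u\mathbb P(\mathcal H_u).\tag{8}$$

To see this, fix both reward sequences. If the policy would make $b$ mistakes within $3\ell$ steps of mean $p$, then it does so with probability at least $1/2$ over $Y_2$.

Otherwise, each $u$ is the number of pulls of arm 2 in that phase for some value of $Y_2$, and these values are distinct. For this $Y_2$, suppose that fewer than $b$ mistakes occur in the two active phases. Then the count of arm 1 stays in $[x,x+b)$, and arm 2 is pulled more than $102\ell$ times in the last phase. In particular, it is pulled from $(n,\sigma_n^u)$ for every $n\in\bar n+[100\ell,102\ell]$. This is impossible on $\mathcal H_u$, which proves (8).

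Now fix $u$. For each $s\in\Gamma$, choose $n(s)$ as in the definition of $\Gamma$, and let
$$\Xi=\#\{s\in\Gamma:\sigma^u_{n(s)}=s\}.$$
Given the rewards of mean $p$, the event $\sigma^u_{n(s)}=s$ requires exactly $j$ successes in $k$ trials of mean $q$, for some $j\in[67\ell,76\ell]$ and $k\in[96\ell,102\ell]$. By (7),
$$\frac{|\Gamma|}{103\ell}\le\mathbb E\,\Xi\le\frac{|\Gamma|}{48\ell}.$$

For $s<s'$, the two events can occur together only if $n(s')-n(s)\ge s'-s$. The rewards of mean $q$ between these two indices must then sum to $s'-s$, which has probability at most $2/(s'-s+1)$. Given all rewards of mean $q$, the sum of the $u$ rewards of mean $p$ must also take one specified value, which has probability at most $2/\ell$. Hence
$$\mathbb E\,\Xi^2\le\mathbb E\,\Xi+\frac{8|\Gamma|}\ell\sum_{i=1}^{4\ell}\frac1{i+1}=O\Big(\frac{|\Gamma|\log T}\ell\Big).$$

For nonempty $\Gamma$, Cauchy–Schwarz gives
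$$\mathbb P(\mathcal H_u)\ge\frac{(\mathbb E\,\Xi)^2}{\mathbb E\,\Xi^2}=\Omega\Big(\frac{|\Gamma|}{\ell\log T}\Big).$$
Together with (8), this proves the lemma. ∎

### C.4 Proof of Theorem 3

By Lemmas 7 and 8, each of the $m$ rounds contains $\Omega(b/\log T)$ mistakes in expectation. The random instance is independent of the seed, so
$$\mathcal R_M=\Omega\Big(\frac{mb}{\log T}\Big)=\Omega\Big(\frac1{\log T}\min\Big\{T,\ \frac{MT}{\mathcal R_2}\Big\}\Big).$$
This was derived under the assumption $\mathcal R_M\le\ell/200$. In the remaining case $\mathcal R_M=\Omega(T/M)$, and the theorem follows. ∎
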